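# THE RATE AND LIMIT LAW OF MODEL SUPERINDUCTION UNDER MIXTURES OF G-PRIORS

Claude

*Autonomous unpublished manuscript*

We study variable selection with mixtures of g-priors when the mean of the data lies outside every candidate linear model ($\mathcal M$-open). Fontana and Sansó proved, for a certain class of hyper-priors, that the Bayes factor between two fixed nested models eventually favors the larger one. They named this model superinduction. We replace their class by a necessary and sufficient condition, and then let the model space grow with the sample size $n$. When the approximation error of models of size $k$ decays like $k^{-s}$, the posterior model size is asymptotic to an explicit multiple of $(n/\lambda_n)^{1/(s+1)}$, where $\lambda_n$ is determined by the priors. This holds for arbitrarily correlated covariates. For a chain of nested models of sizes up to $o(n)$, we prove that a single model receives posterior probability tending to one, with no sparsity, separation or decay condition on the coefficients. Under power-law decay, the size of that model has cube-root fluctuations and a Chernoff limit. Two independent data sets therefore become certain of different models. We also show that the hyper-prior proposed to slow superinduction, if used with a uniform model prior, asymptotically enlarges the selected model.

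*MSC2020 subject classifications:* Primary 62F15, 62J05; secondary 62E20.

*Keywords and phrases:* Model selection, g-prior, Bayes factor, $\mathcal M$-open model comparison, cube-root asymptotics.

## 1. Introduction

Suppose that $n$ responses are to be described by one of the linear models $M_\gamma: y=X\alpha+K_\gamma\beta_\gamma+\epsilon$, where all models share $X$, and $K_\gamma^TX=0$. The g-prior of Zellner (1986) takes $\pi(\alpha,\sigma^2)\propto1/\sigma^2$ and $\beta_\gamma\sim\mathcal N(0,g\sigma^2(K_\gamma^TK_\gamma)^{-1})$. It is usually completed with a hyper-prior on $g$ (Liang et al., 2008). Our interest is in the $\mathcal M$-open setting, where no candidate needs to contain the mean of $y$.

The main result of Fontana and Sansó (2023, Theorem 3), henceforth FS, concerns two fixed models $M_\gamma\subset M_{\gamma'}$. If the additional covariates explain a non-vanishing share of the mean, and the hyper-prior belongs to a class $\mathcal G$, then $BF_{\gamma:\gamma'}\to0$. FS conclude that selected models keep growing with $n$, and propose priors to slow this growth. A statement about a fixed pair, however, cannot say how large the selected model is. Nor can it say whether any model wins decisively, since the comparisons that matter at a given $n$ involve large models with almost equal fits.

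Several lines of work bear on these questions. Moreno, Girón and Casella (2010) and Wang and Maruyama (2016) study pairwise consistency in growing dimension. Rossell (2022) gives rates of concentration on a non-random optimal model, allowing for misspecification, under signal strength conditions. Mukhopadhyay, Samanta and Chakrabarti (2015) and Mukhopadhyay and Samanta (2017) prove asymptotic loss efficiency for certain g-priors. Closest to our result on model size, Rousseau and Szabó (2020, Lemmas 1 and 2) locate the posterior dimension of a sieve prior up to constant factors. Comparing a penalized criterion with a deterministic one is classical (Shibata, 1980; Hannan and Kavalieris, 1986; Shao, 1997; Birgé and Massart, 2001), and we use that method in Theorem 2. Yang and Zhu (2018) and Huggins and Miller (2023) show that, among a fixed number of almost equally wrong models, the posterior can settle on one at random. Maillard (2021) approximates cross-validation criteria near the optimal model by a Brownian motion with drift, an idea related to our Theorem 4.

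We strengthen the theorem of FS in four ways.

1. We characterize the hyper-priors for which it holds (Theorem 1).
2. We find the posterior model size in growing model spaces, including the leading constant (Theorem 2).
3. We extend the conclusion that one model wins decisively from a pair of nested models to a chain of any length $o(n)$, without requiring the models to be separated (Theorem 3). This is our main result. It rests on an anti-concentration bound for the maximum of a random walk with arbitrary drift.
4. We find the limit distribution of the size of the winning model (Theorem 4).

Section 2 fixes notation, and Section 3 approximates Bayes factors uniformly in the model size. Section 4 contains the four theorems. Section 5 applies them to the priors proposed by FS, Section 6 gives an example, and Section 7 discusses their scope.

## 2. Model selection and set-up

The data are generated as
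$$y=X\alpha+\mu+\epsilon,\qquad X^T\mu=0,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n).$$
The rank $q$ of $X$ and the variance $\sigma^2$ are fixed, and $N=n-q$. The mean, the covariates, the priors and the finite model space $\mathcal M$ are non-random and may depend on $n$. Each $K_\gamma$ has full column rank $p_\gamma$, called the size of $M_\gamma$, and $P_\gamma$ is the projection on its columns. The null model $M_\emptyset$ contains only $X$.

Let $RSS_\gamma$ be the residual sum of squares of $M_\gamma$, and let $S_\gamma=RSS_\emptyset/RSS_\gamma$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We abbreviate "with probability tending to one" as w.h.p.

## 3. g-priors

Put $u=1/(1+g)$. Under a proper hyper-prior $\pi_\gamma$, the Bayes factor against the null model is (Liang et al., 2008)
$$BF_{\gamma:\emptyset}=S_\gamma^{N/2}I_\gamma(S_\gamma),\qquad I_\gamma(S)=\int u^{p_\gamma/2}\{1+(S-1)u\}^{-N/2}\,\pi_\gamma(du)\le1.\tag{1}$$

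### 3.1. Hyper-priors on g

For a model of size $p$, we consider the following choices.

*Beta priors.* Here $u\sim\mathrm{Be}(a,b)$ with $a,b$ fixed. The hyper-g and horseshoe priors are of this type.

*Maruyama and George prior.* Maruyama and George (2011) take $u\sim\mathrm{Be}(a,(N-p)/2-a)$ with $a$ fixed.

*FS prior.* This is the preceding prior with $a=(n^r-p-q)/2$, for a fixed $r\in(0,1)$.

*Other priors.* Zellner and Siow (1980) take $g\sim\mathrm{IG}(1/2,n/2)$. The hyper-$g/n$ prior takes $g/(g+n)\sim\mathrm{Be}(1,b)$. The default robust prior of Bayarri et al. (2012) gives $u$ a density proportional to $u^{-1/2}$ on $(0,(p+q)/(n+1))$. The PEP prior (Consonni et al., 2018) makes $g/n-1$ beta-prime with both parameters equal to $(N-p)/2$. We also allow $g=n^\kappa$ with $\kappa\ge1$.

The class $\mathcal G$ of FS consists of the beta priors, the Maruyama and George prior, and the priors for which $\mathbb E(n^\kappa u)$ and $\mathbb E\{1/(n^\kappa u)\}$ have finite positive limits for some $\kappa\ge1$.

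### 3.2. A uniform approximation for Bayes factors

Proposition 1 of FS approximates the Bayes factor of a beta prior when $p$ is fixed. We need approximations that remain valid as $p$ grows.

| Prior | $\tilde n$ | $G(p)$ | $\psi(S)$ |
|---|---|---|---|
| Beta | $N$ | $n/p$ | $\log(S-1)$ |
| Maruyama and George | $N$ | $n/p$ | $\log S$ |
| FS | $n-n^r$ | $n^{1-r}$ | $0$ |
| $g=n^\kappa$ | $N$ | $n^\kappa$ | $0$ |
| Zellner–Siow, hyper-$g/n$, robust | $N$ | $n/p$ | not used |
| PEP | $N$ | $n$ | not used |

TABLE 1. *The quantities appearing in Proposition 1.*

**PROPOSITION 1.** *Let $\bar p=o(n)$, with $\bar p\le n^r/2$ for the FS prior. The following hold uniformly for $1\le p\le\bar p$ and for $S=S_\gamma$ in any compact subset of $(1,\infty)$.*

1. *For every prior in Table 1,*
$$2\log BF_{\gamma:\emptyset}=\tilde n\log S-p\log G(p)+O(p+\log n).\tag{2}$$
2. *For the first four rows of Table 1,*
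$$2\log BF_{\gamma:\emptyset}=\tilde n\log S-p\,\psi(S)-H(p)+O(1).\tag{3}$$
*Here $H$ does not depend on $S$, its increments are $H(p)-H(p-1)=\log G(p)+O(1)$, and its second differences are $O(1/p)$.*

The proof is in the appendix.

## 4. Model superinduction

### 4.1. Two fixed models

Let $M_\gamma\subset M_{\gamma'}$ have fixed sizes $p_\gamma<p_{\gamma'}$. Suppose that $\|\mu\|^2/n$, $\|P_\gamma\mu\|^2/n$ and $\|P_{\gamma'}\mu\|^2/n$ have finite limits $C_\mu$, $C_\gamma$ and $C_{\gamma'}$. By the law of large numbers,
$$S_\gamma\xrightarrow{P}S_\gamma^*=\frac{\sigma^2+C_\mu}{\sigma^2+C_\mu-C_\gamma},$$
and likewise for $\gamma'$. Call $\mu$ *separating* if $S^*_\gamma<S^*_{\gamma'}$. This is the inequality on which the proof of FS rests (their Lemma 8). The relevant property of a hyper-prior is
$$\frac1n\log\pi\left(1/\delta\le g\le e^{\delta n}\right)\to0\qquad\text{for every }\delta>0.\tag{4}$$

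**THEOREM 1 (Characterization).**

1. *If $\pi_{\gamma'}$ satisfies (4), then for every separating mean and every proper $\pi_\gamma$,*
$$\frac1n\log BF_{\gamma:\gamma'}\le-\frac12\log\frac{S^*_{\gamma'}}{S^*_\gamma}+o_P(1).$$
*Equality holds if $\pi_\gamma$ also satisfies (4).*
2. *Let $p_\gamma\ge1$ and let $\pi_\gamma$ satisfy (4). Then $BF_{\gamma:\gamma'}\xrightarrow{P}0$ for every separating mean if, and only if, $\pi_{\gamma'}$ satisfies (4).*

PROOF. For a model of size $p$, restricting the integral in (1) gives
$$1\ge I(S)\ge2^{-p/2}e^{-\delta n(p+S-1)/2}\,\pi(1/\delta\le g\le e^{\delta n}).$$
So (4) implies $\log I(S)=o(n)$, uniformly for bounded $S$. Together with $I_\gamma\le1$, this proves the first part and the sufficiency in the second.

Suppose that (4) fails for $\pi_{\gamma'}$. Then, for some $\delta$, the probability in (4) is at most $e^{-cn}$ along a subsequence. Split the integral at $g=1/\delta$ and at $g=e^{\delta n}$. For all $S\ge2$ and all large $n$ in the subsequence,
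$$I_{\gamma'}(S)\le\left(1+\frac{\delta}{1+\delta}\right)^{-N/2}+e^{-cn}+e^{-\delta n/2}\le e^{-c_1n},$$
with some $c_1\in(0,1)$. Take $\mu$ in the span of $K_{\gamma'}$ with $\|\mu\|^2=2\sigma^2n$, so that $S^*_{\gamma'}=3$. Choose its angle with the span of $K_\gamma$ so that $S_\gamma^*=3e^{-c_1}$. This mean is separating, yet $n^{-1}\log BF_{\gamma:\gamma'}\ge c_1/2-o_P(1)$ along the subsequence. □

Every fixed prior with unbounded support in $g$ satisfies (4). So does every sequence of priors with $\pi(n^{c}\le g\le n^{C})\to1$. These two cases cover Table 1 and, by Markov's inequality, all of $\mathcal G$. Thus Theorem 1 contains the theorem of FS. For fixed priors, the exponential rate is the familiar Kullback–Leibler gap (Berk, 1966).

### 4.2. Growing model spaces

Now let all models have size at most $\bar p=\bar p_n$, and let $\mathcal M(p)$ be the set of models of size $p$.

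**ASSUMPTIONS 1.**

A1. We have $\mu=f+f^\perp$, where $f^\perp$ is orthogonal to $f$, to $X$ and to every covariate. Moreover, $\|f\|^2/n\to C_f\in(0,\infty)$ and $\sigma^2+\|f^\perp\|^2/n\to\tau^2<\infty$. The approximation errors $D_\gamma=\|f-P_\gamma f\|^2$ satisfy $\min_\gamma D_\gamma=o(n)$.

A2. The model prior is $p(M_\gamma)\propto e^{-W(p_\gamma)/2}$, where $W(p)=\sum_{j\le p}\omega(j)$, $\omega(j)\ge0$ and $|\omega(j+1)-\omega(j)|\le C/j$. The penalty per parameter,
$$\lambda(p)=\log G(p)+\omega(p),$$
satisfies $\underline\lambda:=\min_{1\le p\le\bar p}\lambda(p)\to\infty$ and $\max_{1\le p\le\bar p}p\lambda(p)=o(n)$.

A3. For some $c_0,s>0$, we have $\min\{D_\gamma:p_\gamma\le k\}\sim c_0nk^{-s}$ whenever $k\to\infty$ with $k=o(n^{1/(s+1)})$. Also, $\bar p\ge n^{1/(s+1)}$.

The vector $f^\perp$, which may be zero, is a part of the mean that no covariate can capture. Assumption A2 allows the uniform prior and the beta-binomial priors of Section 5. It implies
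$$|\lambda(p)-\lambda(p')|\le C\left|\log\frac p{p'}\right|,\qquad W(p)=p\,\omega(p)+O(p),\qquad\sum_{j\le p}\lambda(j)=p\lambda(p)+O(p).\tag{5}$$

Define a deterministic criterion, and an index of the richness of the model space, by
$$R_\gamma=\frac{D_\gamma}{\tau^2}+p_\gamma\lambda(p_\gamma),\qquad R_*=\min_\gamma R_\gamma,\qquad\vartheta^2=\limsup_{n\to\infty}\max_{1\le p\le\bar p}\frac{2\log|\mathcal M(p)|}{p\lambda(p)}.$$
The penalty term is zero for the null model. Under A3, let
$$\lambda_n=\lambda\big(\lfloor n^{1/(s+1)}\rfloor\big),\qquad k_n=\left(\frac{s\,c_0\,n}{\tau^2\lambda_n}\right)^{1/(s+1)}.\tag{6}$$

**THEOREM 2 (Rate of Superinduction).** *Suppose that the hyper-prior satisfies (2), that A1 and A2 hold, and that $\vartheta<1$. Fix $\eta>0$. For a suitable constant $C$, the posterior probability of each of the following sets tends to one in probability.*

1. *$\{\gamma:R_\gamma\le(1+\eta)R_*/(1-\vartheta)+C\log n\}$.*
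2. *$\{\gamma:k_n/C\le p_\gamma\le Ck_n\}$, if A3 holds.*
3. *$\{\gamma:|p_\gamma/k_n-1|\le\eta\}$, if A3 holds and $\vartheta=0$.*

No condition is placed on the correlations among the covariates. We have $\vartheta=0$ whenever $|\mathcal M(p)|\le e^{Cp}$. This covers nested chains, and the rooted subtrees of a tree of bounded degree, such as those searched by Kirsner and Sansó (2020).

PROOF. Let $e=f^\perp+(I-P_X)\epsilon$, where $P_X$ projects on the columns of $X$. Then $\|e\|^2/n\xrightarrow{P}\tau^2$ and $RSS_\emptyset/n\xrightarrow{P}\tau^2+C_f$. Also,
$$U_\gamma:=RSS_\gamma-\|e\|^2=D_\gamma+2\langle f-P_\gamma f,\epsilon\rangle-\|P_\gamma\epsilon\|^2.$$
Let $\zeta_\gamma$ be the squared norm of the projection of $\epsilon$ on the span of $K_\gamma$ and $f$. For $t\in(0,1)$, the inequality $2|xy|\le tx^2+y^2/t$ gives
$$|U_\gamma-D_\gamma|\le tD_\gamma+\zeta_\gamma/t.\tag{7}$$

Fix $t\in(\vartheta,1)$. Take $\delta>0$ so small that $\beta=t(1-\delta)/(1+\delta)$ satisfies $\beta t>\vartheta^2$, and put
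$$T_\gamma=\exp\left\{\frac{(1+\delta)\zeta_\gamma}{2t\tau^2}-\frac{t\,p_\gamma\lambda(p_\gamma)}2\right\}.$$
The variable $\zeta_\gamma/\tau^2$ is stochastically smaller than a $\chi^2_{p_\gamma+1}$ variable. Since $\beta<1$ and $\underline\lambda\to\infty$,
$$\mathbb E\Big(\sum_{\gamma\ne\emptyset}T_\gamma\Big)^\beta\le\sum_{\gamma\ne\emptyset}\mathbb ET_\gamma^\beta\le\sum_{p=1}^{\bar p}|\mathcal M(p)|\,\delta^{-(p+1)/2}e^{-\beta tp\lambda(p)/2}\to0.$$
Hence $\sum_{\gamma\neq\emptyset}T_\gamma\le1$ w.h.p. On this event $\zeta_\gamma\le\tau^2p_\gamma\lambda(p_\gamma)$, so (7) gives $U_\gamma\ge-o(n)$ for all $\gamma\ne\emptyset$.

The posterior probabilities are proportional to
$$\Pi_\gamma=e^{-W(p_\gamma)/2}\,BF_{\gamma:\emptyset}\,(\|e\|^2/RSS_\emptyset)^{\tilde n/2}.$$
Choose $\delta_1<\min(C_f,\tau^2)/2$ so small that, w.h.p.,
$$\left|\tilde n\log(1+U/\|e\|^2)-U/\tau^2\right|\le\delta|U|/\tau^2\qquad\text{for all }|U|\le\delta_1n.$$
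By (1), the models with $U_\gamma>\delta_1n$ have $\Pi_\gamma\le e^{-cn}$. W.h.p. they include the null model. As $|\mathcal M|=e^{o(n)}$, their total weight is exponentially small.

For the remaining models, $S_\gamma$ lies in a fixed compact subset of $(1,\infty)$. By (2) and (5),
$$-2\log\Pi_\gamma=\tilde n\log(1+U_\gamma/\|e\|^2)+p_\gamma\lambda(p_\gamma)+O(p_\gamma+\log n).\tag{8}$$
By (7), the first term on the right is at least $\{(1-\delta)(1-t)D_\gamma-(1+\delta)\zeta_\gamma/t\}/\tau^2$. The $O(p_\gamma)$ term is eventually smaller than $\delta(1-t)p_\gamma\lambda(p_\gamma)$. Therefore
$$\Pi_\gamma\le n^C\,T_\gamma\exp\{-(1-\delta)(1-t)R_\gamma/2\}.$$

Let $\gamma_*$ be a non-random model attaining $R_*$. Since $R_*=o(n)$, it is not the null model, so $R_*\to\infty$ and $p_{\gamma_*}=o(R_*)$. Thus
$$U_{\gamma_*}=D_{\gamma_*}+O_P(D_{\gamma_*}^{1/2}+p_{\gamma_*})=D_{\gamma_*}+o_P(R_*).$$
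By (8), $\Pi_{\gamma_*}\ge n^{-C}e^{-(1+2\delta)R_*/2}$ w.h.p. It follows that, w.h.p., for all $x$,
$$\mathbb P(R_\gamma>x\mid y)\le e^{-cn}+n^C\exp\left\{\frac{(1+2\delta)R_*-(1-\delta)(1-t)x}2\right\}.$$
Taking $t$ close to $\vartheta$, and then $\delta$ small, proves the first claim.

Now assume A3. By A2, $\lambda_n=o(n^{s/(s+1)})$. So $k_n$ grows at least like a power of $n$, while $k_n=o(n^{1/(s+1)})$. By (5), $\lambda(p)\sim\lambda_n$ uniformly for $k_n/\lambda_n\le p\le k_n\lambda_n^2$. Let $\varrho(z)=z^{-s}/s+z$, with $\varrho(0)=\varrho(\infty)=\infty$. For any sequence of models with $p_\gamma/k_n\to z\in[0,\infty]$, we have
$$\liminf\frac{R_\gamma}{k_n\lambda_n}\ge\varrho(z).$$
For $0<z<\infty$ this follows from A3 and (6). For $z=0$, apply A3 at arbitrarily small multiples of $k_n$. For $z=\infty$, use $\lambda(p)\sim\lambda_n$ up to $p=k_n\lambda_n^2$, and $\lambda(p)\ge1$ beyond it.

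On the other hand, (5) gives $p\lambda(p)\le(1+o(1))k_n\lambda_n$ for all $p\le k_n$. Hence $R_*\le(\varrho(1)+o(1))k_n\lambda_n$. The function $\varrho$ has compact sublevel sets in $(0,\infty)$ and a unique minimum at $z=1$. Since $\log n=o(k_n\lambda_n)$, the last two claims follow from the first. □

### 4.3. Growing chains of nested models

We now take $\mathcal M$ to be a chain $M_0\subset M_1\subset\dots\subset M_m$, with sizes $p_0<\dots<p_m\le\bar p$. Its length and its steps are arbitrary. For a chain, A1 holds with $f=P_m\mu$ as soon as $\|\mu\|^2/n$ and $\|P_m\mu\|^2/n$ have finite positive limits. Let $\hat k$ be the index of the posterior mode.

**THEOREM 3 (A Single Model Wins).** *Suppose that $\mathcal M$ is a chain, that the hyper-prior satisfies (2) and (3), and that A1 and A2 hold. Then, for every sequence $\theta_n=o(\underline\lambda^{1/2})$,*
$$\mathbb P\Big(\sum_{k\ne\hat k}p(M_k\mid y)\le e^{-\theta_n}\Big)\to1.$$
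*In particular, $p(M_{\hat k}\mid y)\xrightarrow{P}1$.*

Assumption A3 is not required, and many models may have the same value of $R_\gamma$. Two adjacent models can then be nearly tied with probability of order $\underline\lambda^{-1/2}$, so a union bound over the chain fails. The following lemma, proved in the appendix, takes its place.

**LEMMA 1 (Isolation).** *Let $\xi_k\sim\mathcal N(\nu_k,I_{d_k})$, $1\le k\le m$, be independent, with arbitrary means and $d_k\ge1$. Let $A_k\in[1/B,B]$ and $\ell_k\ge\lambda d_k$. For $0\le k\le m$, put*
$$L_k=\sum_{j\le k}(A_j\|\xi_j\|^2-\ell_j),\qquad\Lambda_k=\sum_{j\le k}\ell_j,$$
*and let $k^*$ maximize $L_k$. There are $C$ and $\lambda_0$, depending only on $B$, such that for $\lambda\ge\lambda_0$, $1\le\theta\le\lambda/4$ and $0\le\eta\le1/4$,*
$$\mathbb P\Big(L_{k^*}-L_k\le\theta|k-k^*|^{1/4}+\eta|\Lambda_k-\Lambda_{k^*}|\text{ for some }k\ne k^*\Big)\le C\big(\theta\lambda^{-1/2}+\eta\Lambda_m^{1/2}\big).$$

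PROOF OF THEOREM 3. We may assume that $\theta_n\to\infty$. Let $d_k=p_k-p_{k-1}$, and let $\xi_k$ hold the coordinates of $y/\sigma$ in an orthonormal basis of the range of $P_k-P_{k-1}$. The $\xi_k$ are independent $\mathcal N(\nu_k,I_{d_k})$ vectors, and
$$RSS_{k-1}-RSS_k=\sigma^2\|\xi_k\|^2,\qquad\mathbb E\,RSS_k=\sigma^2(N-p_k)+\|f^\perp\|^2+D_k.$$
Put $x_k=RSS_k/RSS_\emptyset$ and $\bar x_k=\mathbb E\,RSS_k/\mathbb E\,RSS_\emptyset$. The residual sums of squares are partial sums of independent variables with total variance $O(n)$. Kolmogorov's inequality therefore gives
$$\max_k|x_k-\bar x_k|=O_P(n^{-1/2}),\qquad RSS_\emptyset/\mathbb E\,RSS_\emptyset=1+O_P(n^{-1/2}).\tag{9}$$

We first discard the smallest models. Let $k_0$ be the first index with $D_k\le C_fn/2$. Uniformly for $k<k_0$, we have $S_k\le(\tau^2+C_f)/(\tau^2+C_f/2)+o_P(1)$ and $BF_{k:\emptyset}\le S_k^{N/2}$. By (2) and A2,
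$$e^{-W(p_m)/2}BF_{m:\emptyset}=(1+C_f/\tau^2)^{n/2}e^{o_P(n)}.$$
So the models with $k<k_0$ have total posterior probability at most $e^{-cn}$, w.h.p.

For $k\ge k_0$, the $\bar x_k$, and w.h.p. the $x_k$, lie in a fixed compact subinterval of $(0,1)$. By (3), $2\log p(M_k\mid y)$ equals $\Phi(p_k,x_k)+O(1)$ plus a term free of $k$, where
$$\Phi(p,x)=-\tilde n\log x-p\,\psi(1/x)-H(p)-W(p).$$
On that subinterval, the function $\phi(p,x)=-\partial_x\Phi(p,x)=\tilde n/x-p\,\psi'(1/x)/x^2$ equals $(1+o(1))n/x$, and its derivative in $x$ is $O(n)$. Changing first $p$ and then $x$, we obtain the identity
$$\Phi(p_k,x_k)-\Phi(p_{k-1},x_{k-1})=\hat A_k\|\xi_k\|^2-\hat\ell_k,\tag{10}$$
where
$$\hat A_k=\frac{\sigma^2}{RSS_\emptyset}\int_0^1\phi\big(p_k,x_k+t(x_{k-1}-x_k)\big)\,dt,$$
$$\hat\ell_k=d_k\psi(1/x_{k-1})+(H+W)(p_k)-(H+W)(p_{k-1}).$$

Define non-random $A_k$ and $\ell_k$ by the same formulas, with every residual sum of squares replaced by its expectation. Then $A_k\in[1/B,B]$ for a constant $B$, and
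$$\ell_k=\sum_{p_{k-1}<j\le p_k}\{\lambda(j)+O(1)\}\ge d_k\underline\lambda/2.$$
Let $L_k$, $\Lambda_k$ and $k^*$ be as in Lemma 1, for the chain started at $k_0$. By (5), $\Lambda_m=o(n)$. We can therefore choose $\eta=\eta_n\to0$ with $\eta\sqrt n\to\infty$ and $\eta\Lambda_m^{1/2}\to0$. By (9), w.h.p.,
$$|\hat A_k-A_k|\le\eta A_k/4\quad\text{and}\quad|\hat\ell_k-\ell_k|\le\eta\ell_k/4\qquad\text{for all }k>k_0.$$

The sum of $A_j\|\xi_j\|^2+\ell_j$ over the steps between $k$ and $k^*$ is at most $L_{k^*}-L_k+2|\Lambda_k-\Lambda_{k^*}|$. Summing (10) over these steps gives
$$\Phi(p_{k^*},x_{k^*})-\Phi(p_k,x_k)\ge\tfrac12\big(L_{k^*}-L_k-\eta|\Lambda_k-\Lambda_{k^*}|\big).$$
Apply Lemma 1 with $\lambda=\underline\lambda/2$ and $\theta=8\theta_n$. W.h.p., the right side exceeds $4\theta_n|k-k^*|^{1/4}$ for all $k\ne k^*$. Then
$$\sum_{k\ne k^*}p(M_k\mid y)\le e^{-cn}+C\sum_{d\ge1}e^{-2\theta_nd^{1/4}}\le e^{-\theta_n}$$
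for large $n$. In particular, $\hat k=k^*$ w.h.p. □

Neither of the two orders in the theorem can be improved. Both failures occur under a uniform prior on two models that differ by one covariate.

First, take bounded sizes, and choose $\nu_1$ so that $A_1\nu_1^2=\ell_1$. By (10), the log posterior odds are $A_1\nu_1Z+O_P(1)$, with $Z$ standard normal and $\nu_1\asymp\underline\lambda^{1/2}$. So the conclusion fails for $\theta_n=c\,\underline\lambda^{1/2}$.

Second, let the smaller model have size $\lfloor cn\rfloor$, with $c<1$, and let $\nu_1=0$. Under the Maruyama and George prior, formula (14) in the appendix shows that the log odds are $O_P(1)$. So sizes of order $n$ cannot be allowed.

We next describe the winning model. Let $\mathbb B$ be a standard two-sided Brownian motion, and let $\mathcal Z=\operatorname{argmax}_t\{\mathbb B(t)-t^2\}$. This maximizer is almost surely unique and has a density (Chernoff, 1964; Kim and Pollard, 1990). Put
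$$w_n=(k_n^2/\lambda_n)^{1/3},\qquad Q_n=(k_n\lambda_n)^{1/3},$$
so that $Q_n^2=\lambda_nw_n$ and $Q_n=\lambda_nw_n^2/k_n$. Let $\mathcal K$ be the set of integers in $[k_n/2,2k_n]$. Let $\bar k$ maximize $p(M_k)BF_{k:\emptyset}$ over $\mathcal K$ when each $S_k$ is replaced by the non-random number $\mathbb E\,RSS_\emptyset/\mathbb E\,RSS_k$.

**THEOREM 4 (Limit Law).** *In addition to the conditions of Theorem 3, let $p_k=k$, let A3 hold, and let $\lambda_n=o(k_n^2)$. Suppose that*
$$D_k=c_0nk^{-s}+o(Q_n)\qquad\text{uniformly for }k_n/3\le k\le3k_n.\tag{11}$$
*Then $\bar k\sim k_n$, and*
$$\frac{\hat k-\bar k}{w_n}\xrightarrow{d}\left\{\frac{4\sigma}{(s+1)\tau}\right\}^{2/3}\mathcal Z.$$

Condition (11) concerns only tail sums. Individual coefficients may oscillate or vanish.

PROOF. By Theorems 2 and 3, w.h.p. $\hat k$ is the maximizer of $L_k$ over $\mathcal K$. All indices below lie in $\mathcal K$.

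We begin with the mean of $L_k$. Write $\xi_k=\nu_k+Z_k$, so that $\sigma^2\nu_k^2=D_{k-1}-D_k$. Define the smoothed quantities
$$v_k=c_0n\{(k-1)^{-s}-k^{-s}\}/\sigma^2,\qquad F_k=A_k(v_k+1)-\ell_k.$$
Since $\bar x_k$ is monotone, the sequence $A_k$ has total variation $O(1)$. Summation by parts and (11) give, uniformly for $j<k$,
$$\mathbb E(L_k-L_j)=\sum_{j<i\le k}F_i+o(Q_n).$$
Uniformly on $\mathcal K$ we have $A_k\to\sigma^2/\tau^2$ and $\ell_k\sim\lambda_n$. By (6),
$$\frac{\sigma^2}{\tau^2}v_k\sim\lambda_n\Big(\frac{k_n}k\Big)^{s+1},\qquad\frac{\sigma^2}{\tau^2}(v_{k+1}-v_k)\sim-(s+1)\frac{\lambda_n}{k_n}\Big(\frac{k_n}k\Big)^{s+2}.$$
Thus $F_k=\lambda_n\{(k_n/k)^{s+1}-1+o(1)\}$. There is therefore an index $j\sim k_n$ with $F_j\ge0>F_{j+1}$, which we now fix.

By (11), $|\bar x_k-\bar x_j|\le C(\lambda_n|k-j|+Q_n)/n$. This is $o\{(|k-j|+w_n)/k_n\}$, because $k_n\lambda_n=o(n)$ and $Q_n\le\lambda_nw_n$. The same bound follows for $|A_k-A_j|$. The bounds on the second differences of $H$ and $W$ give $|\ell_k-\ell_j|\le C(|k-j|+w_n)/k_n$. Consequently,
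$$F_k-F_j=\frac{\sigma^2}{\tau^2}(v_k-v_j)+o\left\{\frac{\lambda_n(|k-j|+w_n)}{k_n}\right\}.$$
Taking $k=j+1$ and using $w_n\to\infty$, we find $F_j=o(\lambda_nw_n/k_n)$. Now sum over the indices between $j$ and $k$, and write $t=(k-j)/w_n$. We obtain
$$\frac{\mathbb E(L_k-L_j)}{Q_n}=-\frac{s+1}2t^2+o(1)\quad\text{uniformly for bounded }t,\tag{12}$$
$$\frac{\mathbb E(L_k-L_j)}{Q_n}\le-ct^2+o(1)\quad\text{uniformly on }\mathcal K.\tag{13}$$
Identity (10), evaluated at the expected sums of squares, shows that $\mathbb EL_k-\Phi(k,\bar x_k)$ does not depend on $k$. So $\bar k$ maximizes $\mathbb EL_k+O(1)$, and (13) gives $\bar k=j+o(w_n)$. In particular, $\bar k\sim k_n$.

The centered increments of $L$ are $2A_k\nu_kZ_k+A_k(Z_k^2-1)$. Over $O(w_n)$ steps from $j$, the partial sums of the second terms are uniformly $O_P(w_n^{1/2})=o_P(Q_n)$, by Kolmogorov's inequality. The first terms are independent and Gaussian. By (11), their sum between $j$ and $k$ has variance $\{4\sigma^2|t|/\tau^2+o(1)\}Q_n^2$, uniformly for bounded $t$. After division by $Q_n$, they thus form a Brownian motion under a non-random time change that converges locally uniformly. With (12), this gives
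$$\frac{L_{j+\lfloor tw_n\rfloor}-L_j}{Q_n}\ \Rightarrow\ \frac{2\sigma}\tau\mathbb B(t)-\frac{s+1}2t^2,$$
in the sense of uniform convergence on compact sets.

On the part of $\mathcal K$ where $2^i\le|t|\le2^{i+1}$, the rescaled process has variance at most $C2^i$. By (13), its mean there is at most $-c4^i$. Kolmogorov's inequality bounds the probability that it reaches zero there by $C8^{-i}$. Hence $(\hat k-j)/w_n$ is tight.

We now use the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). If processes converge weakly, uniformly on compact sets, to a continuous process with a unique maximizer, then any tight sequence of their maximizers converges in distribution to that maximizer. By Brownian scaling, the maximizer of $a\mathbb B(t)-bt^2$ is distributed as $(a/b)^{2/3}\mathcal Z$. This completes the proof. □

Since $\mathcal Z$ has a continuous distribution, Theorems 3 and 4 have the following consequence.

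**COROLLARY 1.** *Under the conditions of Theorem 4, let $y$ and $y'$ be independent data sets with the same design and mean, and let $\hat k$ and $\hat k'$ be their posterior modes. Then $\hat k\ne\hat k'$ w.h.p., and*
$$p(M_{\hat k}\mid y)\xrightarrow{P}1,\qquad p(M_{\hat k}\mid y')\xrightarrow{P}0.$$

## 5. The effect of the priors

FS propose two devices against superinduction, a hyper-prior and a model space prior. Theorem 2 separates their effects. Throughout this section, assume A1 and A3, and let $\bar p\le n^{1-\delta}$ for some $\delta>0$.

### 5.1. Hyper-priors

Take a uniform model prior on a space with $|\mathcal M(p)|\le e^{Cp}$. Then A2 holds and $\vartheta=0$. Substituting Table 1 into (6) gives the first three rows of Table 2. For the FS hyper-prior, the requirement $n^{1/(s+1)}\le\bar p\le n^r/2$ means that $r>1/(s+1)$.

| Hyper-prior | Model prior | $\lambda_n\sim$ | $k_n^{s+1}\tau^2/(c_0n)\sim$ |
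|---|---|---|---|
| Any with $G(p)=n/p$ | Uniform | $\frac s{s+1}\log n$ | $(s+1)/\log n$ |
| $g=n$, PEP | Uniform | $\log n$ | $s/\log n$ |
| FS | Uniform | $(1-r)\log n$ | $s/\{(1-r)\log n\}$ |
| Any in Table 1 | FS | $2(\log n)^2$ | $s/\{2(\log n)^2\}$ |

TABLE 2. *Asymptotic posterior model size $k_n$.*

**COROLLARY 2.** *In this setting, replacing the Maruyama and George prior by the FS hyper-prior multiplies the posterior model size asymptotically by*
$$\left\{\frac s{(s+1)(1-r)}\right\}^{1/(s+1)}>1.$$

For $s=1$ and the value $r=0.924$ calibrated by FS, this factor is about $2.6$. The FS hyper-prior lowers the coefficient of $\log S$ from $n$ to $n-n^r$, which is a vanishing relative change. At the same time it lowers the penalty per parameter by a fixed factor, and this second effect dominates.

### 5.2. Model space priors

Suppose that there are $m$ covariates, with $2\bar p\le m\le n^C$. A $\mathrm{Be}(1,b)$ prior on the inclusion probability, with $b\ge1$, gives
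$$\omega(j)=2\log\{(b+m-j)/j\}.$$
Let $\mathcal M$ be any collection of subsets of size at most $\bar p$, so that $|\mathcal M(p)|\le(em/p)^p$.

For $b=1$ (Scott and Berger, 2010), we have $2p^{-1}\log|\mathcal M(p)|\le\omega(p)+4$. Also $\omega(p)=O(\log n)$ and $\log G(p)\ge c\log n$. Hence $\vartheta<1$, and the posterior model size is of exact order $(n/\log n)^{1/(s+1)}$.

FS take $b=Cn^{\log n}$. Then $\omega(j)\sim2(\log n)^2$ and $\vartheta=0$, which gives the last row of Table 2. Their model prior thus reduces the size by a factor of order $(\log n)^{1/(s+1)}$. Under it, the choice of hyper-prior has no effect at first order.

## 6. An example

Let $n$ be even, and let $X$ be the intercept. Take the step mean $\mu_i=1/2$ for $i\le n/2$ and $\mu_i=-1/2$ otherwise. Let $M_k$ contain the covariates $\cos\{\pi j(i-1/2)/n\}$, $1\le j\le k$, for $k\le n^{3/4}$. We use the hyper-g prior and a uniform prior on $k$.

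These cosines are orthogonal. The squared coordinate of $\mu$ along the $j$th is zero for even $j$, and for odd $j<n$ it is
$$\frac1{2n\sin^2\{\pi j/(2n)\}}=\frac{2n}{\pi^2j^2}+O(1/n).$$
With $f=\mu$, it follows that $D_k=n/(\pi^2k)+O(1+n/k^2)$. For $k\asymp k_n$ the remainder is $O(\log n)=o(Q_n)$. All our assumptions therefore hold, with $s=1$, $c_0=\pi^{-2}$, $\tau=\sigma$ and $\lambda_n\sim\frac12\log n$. We conclude that $p(M_{\hat k}\mid y)\xrightarrow{P}1$, and that
$$\bar k\sim\left(\frac{2n}{\pi^2\sigma^2\log n}\right)^{1/2},\qquad\left\{\frac{\pi^2\sigma^2(\log n)^2}{16n}\right\}^{1/3}(\hat k-\bar k)\xrightarrow{d}\mathcal Z.$$

## 7. Discussion

Under power-law approximation error, all the priors in Section 5 give the same power of $n$ in the posterior model size. They affect only a constant and a logarithmic factor. These limits are approached slowly, so Table 2 should not be read as a numerical forecast at $n=10^6$.

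Along a chain, a posterior probability near one is no evidence that a model is true, or that it would be selected again. By Theorem 3, such a probability arises for every mean satisfying A1.

Theorems 3 and 4 are proved for chains and for the first four rows of Table 1. For the remaining rows we have proved only Theorems 1 and 2. Lemma 1 uses the linear order of the models in an essential way, and the fluctuations of the posterior on trees and on all subsets remain to be determined.

## APPENDIX

PROOF OF PROPOSITION 1. Write $\rho=S-1$ and $a'=a+p/2$. We first prove (3).

For a beta prior, compare $I(S)$ with
$$\int_0^\infty u^{a'-1}(1+\rho u)^{-N/2}du=\rho^{-a'}\mathbf B(a',N/2-a').$$
This quantity is $e^{o(n)}$, since $p=o(n)$. The region $u>1/2$ contributes at most $(1+\rho/2)^{-N/2}$ to $I(S)$. Its contribution to the displayed integral is also exponentially small, because $u^{a'-1}\le2\rho^{-a'}(1+\rho u)^{a'}$ there. For $u\le1/2$, the two integrands differ by the factor $(1-u)^{b-1}/\mathbf B(a,b)$, which is bounded away from zero and infinity. So (3) holds with $H(p)=-2\log\mathbf B(a',N/2-a')$.

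For the Maruyama and George prior and the FS prior, the substitution $z=Su/(1+\rho u)$ in (1) gives the known closed form
$$BF_{\gamma:\emptyset}=S^{(N-p)/2-a}\,\frac{\Gamma(a+p/2)\,\Gamma((N-p)/2)}{\Gamma(a)\,\Gamma(N/2)}.\tag{14}$$
Thus (3) holds, with $-H(p)/2$ equal to the logarithm of the ratio of gamma functions. For the FS prior, note that $(N-p)/2-a=(n-n^r)/2$, that $a+p/2$ does not depend on $p$, and that $a\asymp n^r$.

For $g=n^\kappa$ we have $N\log(1+\rho u)=O(1)$, so (3) holds with $H(p)=p\log(1+g)$.

For $x$ bounded away from zero, $(\log\Gamma)'(x)=\log x+O(1)$ and $(\log\Gamma)''(x)=O(1/x)$. In all four cases, therefore, $H'(p)=\log G(p)+O(1)$ and $H''(p)=O(1/p)$ for $p\ge1$, and $H(1)=O(\log n)$. This proves the claims about the differences of $H$. Summing the increments gives $H(p)=p\log G(p)+O(p+\log n)$, and hence (2) for these priors.

It remains to prove (2) for the last two rows. Since $\log(1+\rho u)\ge u\log S$ on $[0,1]$, every prior satisfies
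$$I(S)\le\sup_{u>0}u^{p/2}e^{-cnu}\le(Cp/n)^{p/2}.$$
On the interval $p/(4n)\le u\le p/(2n)$, the Zellner–Siow, hyper-$g/n$ and robust priors give $u$ a density of at least $n^{-C}e^{-Cp}$. Restricting (1) to this interval yields $I(S)\ge n^{-C}e^{-Cp}(p/n)^{p/2}$. Under the PEP prior, $g\ge n$ and $g$ has median $2n$. Hence
$$\tfrac12e^{-\rho/2}(2n+1)^{-p/2}\le I(S)\le n^{-p/2}.\qquad\square$$

**LEMMA 2.** *Let $\xi\sim\mathcal N(\nu,I)$ with $\nu\ne0$, and let $A$ be diagonal with entries in $[1/B,B]$. For all $x\in\mathbb R$ and $\Delta\ge1$,*
$$\mathbb P(|\xi^TA\xi-x|\le\Delta)\le4B^2\Delta/\|\nu\|.$$

PROOF. Let $v=\nu/\|\nu\|$, $b=v^TAv\ge1/B$ and $U=v^TA\xi/b$. Let $\xi^\perp$ be the component of $\xi$ orthogonal to $v$. Completing the square shows that $\xi^TA\xi-bU^2$ is a function of $\xi^\perp$. Given $\xi^\perp$, the variable $U$ is normal with variance one, so its density is below one.

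On $\{U>\|\nu\|/2\}$, the map $U\mapsto bU^2$ has derivative at least $\|\nu\|/B$. This region therefore contributes at most $2B\Delta/\|\nu\|$ to the probability. Unconditionally, $U$ has mean $\|\nu\|$ and standard deviation at most $B^2$. Markov's inequality gives $\mathbb P(U\le\|\nu\|/2)\le2B^2/\|\nu\|$. Adding the two bounds proves the lemma. □

The next proof conditions on all increments outside a block. This idea comes from the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and the winner gap bound of Beier and Vöcking (2006), whose estimates grow with the number of variables. Here the linear order removes that dependence. For symmetric walks with identically distributed steps, the top gap was studied by Majumdar, Mounaix and Schehr (2013).

PROOF OF LEMMA 1. Almost surely the $L_k$ are distinct. Put $V_k=\sum_{j\le k}\|\nu_j\|^2$. For an interval of indices $J=(l,r]$, write
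$$|J|=r-l,\quad V(J)=V_r-V_l,\quad\Lambda(J)=\Lambda_r-\Lambda_l,\quad\Delta(J)=\theta|J|^{1/4}+\eta\Lambda(J).$$
Since $\Lambda(J)\ge\lambda|J|$, we have $\Delta(J)\le\Lambda(J)/2$.

Let $l^-$ maximize $L$ on $[0,l]$, and let $r^+$ maximize $L$ on $[r,m]$. Call $\hat J=(l^-,r^+]$ the *hull* of $J$, and put $Y_J=L_{r^+}-L_{l^-}$. We use three facts, each immediate from the definitions.

(a) $\hat J$ is a function of $(\xi_j)_{j\notin J}$.

(b) $Y_J-\sum_{j\in J}A_j\|\xi_j\|^2$ is a function of $(\xi_j)_{j\notin J}$.

(c) $l^-\le k^*\le r^+$.

Suppose that the event in the lemma occurs. On a side of $k^*$ where its inequality holds for some $k$, take the farthest such $k$. Let $J=(l,r]$ have endpoints $k$ and $k^*$. As $\Delta$ increases with the interval, every index beyond $k$ has a smaller value of $L$ than $k$ has. Therefore
$$\hat J=J\qquad\text{and}\qquad|L_r-L_l|\le\Delta(J).\tag{15}$$
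We distinguish two cases.

*Case 1: $V(J)<\Lambda(J)/(8B)$.* By (15), $\sum_{j\in J}\|\xi_j\|^2\ge\Lambda(J)/(2B)$. The triangle inequality then gives
$$\sum_{j\in J}\|\xi_j-\nu_j\|^2\ge\Lambda(J)/(8B).$$
For a fixed $J$, the left side is chi-squared with at most $\Lambda(J)/\lambda$ degrees of freedom. We have $\mathbb P(\chi^2_d\ge x)\le2^{d/2}e^{-x/4}$. So, for $\lambda\ge32B$, the displayed event has probability at most $e^{-\lambda|J|/(64B)}$.

By (a), that event is independent of $\{\hat J=J\}$. By (c), at most $d+1$ intervals of length $d$ satisfy $\hat J=J$, so $\sum_{|J|=d}\mathbb P(\hat J=J)\le d+1$. Case 1 therefore has probability at most
$$\sum_{d\ge1}(d+1)e^{-\lambda d/(64B)}\le C\lambda^{-1/2}.$$

*Case 2: $V(J)\ge\Lambda(J)/(8B)$.* For each power of two $h$, and each integer $i\ge0$ with $(i+1)h\le V_m$, define the non-random block
$$I_{h,i}=\big(\max\{k:V_k\le ih\},\ \min\{k:V_k\ge(i+1)h\}\big].$$
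It satisfies $V(I_{h,i})\ge h$. Choose $h$ with $2h\le V(J)<4h$. Then $\lambda|J|\le\Lambda(J)\le32Bh$. Hence $h\ge\lambda/(32B)$, and
$$\Delta(J)\le\Delta_h:=\theta(32Bh/\lambda)^{1/4}+\eta\min(32Bh,\Lambda_m).$$

For $i=\lceil V_l/h\rceil$, the block $I=I_{h,i}$ is contained in $J$. Since $\hat J=J$, the hull $\hat I$ is also contained in $J$. The values of $L$ at the two ends of $\hat I$ lie between $\min(L_l,L_r)$ and $L_{k^*}=\max(L_l,L_r)$. It follows that
$$V(\hat I_{h,i})\le4h\qquad\text{and}\qquad|Y_{I_{h,i}}|\le\Delta_h.\tag{16}$$

Now fix $h\ge\lambda/(32B)$ and $i$, and condition on the variables outside $I_{h,i}$. By (a), (b) and Lemma 2, the probability of (16) is at most
$$4B^2\Delta_hh^{-1/2}\,\mathbb P\{V(\hat I_{h,i})\le4h\}.$$
By (c), the inequality $V(\hat I_{h,i})\le4h$ forces $|V_{k^*}-ih|\le4h$. This holds for at most nine values of $i$, so $\sum_i\mathbb P\{V(\hat I_{h,i})\le4h\}\le9$. Summing over $i$, and then over the powers of two $h\ge\lambda/(32B)$, bounds the probability of Case 2 by
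$$36B^2\sum_h\Delta_hh^{-1/2}\le C\big(\theta\lambda^{-1/2}+\eta\Lambda_m^{1/2}\big).$$
Since $\theta\ge1$, the two cases together prove the lemma. □

## REFERENCES

BAYARRI, M. J., BERGER, J. O., FORTE, A. and GARCÍA-DONATO, G. (2012). Criteria for Bayesian model choice with application to variable selection. *Ann. Statist.* **40** 1550–1577.

BEIER, R. and VÖCKING, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35** 855–881.

BERK, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37** 51–58.

BIRGÉ, L. and MASSART, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

CHERNOFF, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* **16** 31–41.

CONSONNI, G., FOUSKAKIS, D., LISEO, B. and NTZOUFRAS, I. (2018). Prior distributions for objective Bayesian analysis. *Bayesian Anal.* **13** 627–679.

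FONTANA, J. and SANSÓ, B. (2023). Scalable model selection with mixtures of g-priors in large data settings. Preprint.

HANNAN, E. J. and KAVALIERIS, L. (1986). Regression, autoregression models. *J. Time Series Anal.* **7** 27–49.

HUGGINS, J. H. and MILLER, J. W. (2023). Reproducible model selection using bagged posteriors. *Bayesian Anal.* **18** 79–104.

KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

KIRSNER, D. and SANSÓ, B. (2020). Multi-scale shotgun stochastic search for large spatial datasets. *Comput. Statist. Data Anal.* **146** 106931.

LIANG, F., PAULO, R., MOLINA, G., CLYDE, M. A. and BERGER, J. O. (2008). Mixtures of g priors for Bayesian variable selection. *J. Amer. Statist. Assoc.* **103** 410–423.

MAILLARD, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

MAJUMDAR, S. N., MOUNAIX, P. and SCHEHR, G. (2013). Exact statistics of the gap and time interval between the first two maxima of random walks. arXiv:1303.4607.

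MARUYAMA, Y. and GEORGE, E. I. (2011). Fully Bayes factors with a generalized g-prior. *Ann. Statist.* **39** 2740–2765.

MORENO, E., GIRÓN, F. J. and CASELLA, G. (2010). Consistency of objective Bayes factors as the model dimension grows. *Ann. Statist.* **38** 1937–1952.

MUKHOPADHYAY, M. and SAMANTA, T. (2017). A mixture of g-priors for variable selection when the number of regressors grows with the sample size. *Test* **26** 377–404.

MUKHOPADHYAY, M., SAMANTA, T. and CHAKRABARTI, A. (2015). On consistency and optimality of Bayesian variable selection based on g-prior in normal linear regression models. *Ann. Inst. Statist. Math.* **67** 963–997.

MULMULEY, K., VAZIRANI, U. V. and VAZIRANI, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* **7** 105–113.

ROSSELL, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Anal.* **17** 565–591.

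ROUSSEAU, J. and SZABÓ, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* **48** 2155–2179. Lemma numbers refer to arXiv:1609.05067.

SCOTT, J. G. and BERGER, J. O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Ann. Statist.* **38** 2587–2619.

SHAO, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica* **7** 221–242.

SHIBATA, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* **8** 147–164.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WANG, M. and MARUYAMA, Y. (2016). Consistency of Bayes factor for nonnested model selection when the model dimension grows. *Bernoulli* **22** 2080–2100.

YANG, Z. and ZHU, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. *Proc. Natl. Acad. Sci. USA* **115** 1854–1859.

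ZELLNER, A. (1986). On assessing prior distributions and Bayesian regression analysis with g-prior distributions. In *Bayesian Inference and Decision Techniques* (P. K. Goel and A. Zellner, eds.) 233–243. North-Holland, Amsterdam.

ZELLNER, A. and SIOW, A. (1980). Posterior odds ratios for selected regression hypotheses. *Trabajos de Estadística e Investigación Operativa* **31** 585–603.
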